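# A Short Proof of "No Negative Transfer" for Weighted LoRT

Claude

*Autonomous unpublished manuscript*

The LoRT framework of Wang et al. (2025) estimates a low-tubal-rank regression tensor with the help of several source tasks. The note *A Preliminary Extension of LoRT for "No Negative Transfer"* (hereafter "the note") assigns a weight to each task. It finds the weights that minimize its error bound and shows that the resulting rate is never worse than the target-only rate. Its analysis, adapted from He et al. (2024), rests on a restricted strong convexity inequality for all tasks jointly. This paper proves the same theorem, for the same estimator and tuning, without that inequality. ***The weights form a probability distribution, so some task does at least as well as the weighted average. Comparing that one task with the target bounds the error.*** The only outside tools are the scalar Bernstein inequality, the volume bound for nets, and Mirsky's singular value inequality.

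## 1. Model and Results

**Theorem 1 (Informal).** *With optimal weights, the squared error of weighted LoRT is at most of order $rd_1d_3/N_T$ with high probability, however many sources there are and however far they lie from the target. With one source at distance $h_1$, it is also at most of order $rd_1d_3/N+h_1\sqrt{d_1/N_T}$.*

The formal version is Theorem 2. It follows from an error bound for arbitrary weights, Proposition 1.

### 1.1. The Weighted Estimator

Tensors lie in $\mathbb R^{d_1\times d_2\times d_3}$, with $d_1\ge d_2$. Given a tensor $U$, apply a fixed orthogonal transform along its third mode, and let $\bar U$ be the block-diagonal matrix of the resulting $d_3$ frontal slices. Then $\|U\|_{\rm F}=\|\bar U\|_{\rm F}$. The norms $\|U\|_\star$ and $\|U\|_{\rm tsp}$ are the nuclear and spectral norms of $\bar U$, and they are dual to each other. The tubal rank is the largest rank of a block.

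Task $0$ is the target and has $N_0=N_T$ samples. Each source $k\in[K]$ has $N_k=N_S\ge N_T$ samples, and $N=N_T+KN_S$. The observations are
$$y_i^{(k)}=\langle X_i^{(k)},W_\star^{(k)}\rangle+\epsilon_i^{(k)},\qquad i\le N_k .$$
The tensor $W_\star^{(0)}$ has tubal rank at most $r$, where $r\ge1$. The contrasts $\Theta_k:=W_\star^{(k)}-W_\star^{(0)}$ satisfy $\|\Theta_k\|_\star\le h_k$.

The note imports its design and noise assumptions from the LoRT paper without restating them. We use them in the form given by He et al. (2024), which includes Gaussian designs with task-dependent covariances.

**Assumption.** *All designs and noise variables are independent. Each $\mathrm{vec}(X_i^{(k)})$ is centered, has sub-Gaussian norm at most $c_x$, and has covariance $\Sigma^{(k)}$ with $c_x^{-1}I\preceq\Sigma^{(k)}\preceq c_xI$. The noise is centered Gaussian with variance at most $\sigma^2$.*

Fix weights $w_k\ge0$ with $\sum_{k=0}^K N_kw_k/N=1$, and put
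$$p_k:=\frac{N_kw_k}{N},\qquad \kappa_{\mathbf w}:=\sum_{k=0}^K\frac{N_kw_k^2}{N},\qquad \bar h_{\mathbf w}:=\sum_{k=1}^Kp_kh_k .$$
The probability vector $p$ is the note's $\mathbf w'$. Write $\mathfrak X^{(k)}(U)=(\langle X_i^{(k)},U\rangle)_i$. The estimator $(\hat W^{(0)},\dots,\hat W^{(K)})$ is any minimizer of
$$\frac1{2N}\sum_{k=0}^Kw_k\|y^{(k)}-\mathfrak X^{(k)}(W^{(k)})\|_2^2+\lambda_0\sqrt{\kappa_{\mathbf w}}\,\|W^{(0)}\|_\star+\lambda_1\sum_{k=1}^Kw_k\|W^{(k)}-W^{(0)}\|_\star\tag{1a}$$
subject to
$$\frac1{N_T}\big\|\mathfrak X^{*(0)}\big(y^{(0)}-\mathfrak X^{(0)}(W^{(0)})\big)\big\|_{\rm tsp}\le\lambda_T.\tag{1b}$$
Target-data constraints of this kind are also used for transfer learning by Li et al. (2024) and He et al. (2024, 2026). The tuning is that of the note:
$$\lambda_0=c_0\Big[\kappa_{\mathbf w}^{-1/2}\Big(\frac{\bar h_{\mathbf w}^2d_1}{(rd_3)^2N_T}\Big)^{1/4}+\sqrt{\frac{d_1}N}\Big],\quad \lambda_1=c_0\frac{N_S}N\sqrt{\frac{d_1}{N_T}},\quad \lambda_T=c_1\sqrt{\frac{d_1}{N_T}}.\tag{2}$$

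**Conventions.** Fix any constant $L\ge1$ with $\log d_3\le Ld_1$, and set $\eta:=e^{-Ld_1}$. "With high probability" (w.h.p.) means with probability $1-O(\eta)$. Let $c_\epsilon>0$ be any fixed constant. Implicit constants depend only on $c_x,\sigma,L,c_0,c_1,c_\epsilon$.

The relation $\log d_3\lesssim d_1$ is implicit in the note, whose theorem fails without it. Indeed, for standard Gaussian design and noise, the left side of (1b) at $W_\star^{(0)}$ is at least of order $\sqrt{\log d_3/N_T}$. If $\log d_3\gg d_1$, the truth is therefore infeasible, and the error cannot tend to zero as $N_S\to\infty$ with all $h_k=0$.

### 1.2. Guarantees When the Levels $h_k$ Are Known

**Proposition 1.** *Let $c_0,c_1$ be sufficiently large constants. There is a constant $c_*>0$ such that, if $rd_1d_3/N_T\le c_*$, then for any fixed normalized weights, w.h.p. every solution of (1) satisfies*
$$\|\hat W^{(0)}-W_\star^{(0)}\|_{\rm F}^2\lesssim\kappa_{\mathbf w}\frac{rd_1d_3}N+c_\epsilon\bar h_{\mathbf w}\sqrt{\frac{d_1}{N_T}}.\tag{3}$$

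In terms of $p$, the right side of (3) is
$$\mathcal Q(p):=rd_1d_3\sum_{k=0}^K\frac{p_k^2}{N_k}+c_\epsilon\sqrt{\frac{d_1}{N_T}}\sum_{k=1}^Kp_kh_k .$$

**Theorem 2.** *Order the levels as $h_{(1)}\le\dots\le h_{(K)}$, and let*
$$\gamma:=\frac12\cdot\frac{c_\epsilon\sqrt{d_1/N_T}}{rd_1d_3/N_S}.$$
*The function $\mathcal Q$ has a unique minimizer $p^*$ on the probability simplex. If $K^\sharp$ is the number of sources with $p_k^*>0$, then*
$$p_0^*=N_Tt,\qquad p_k^*=\max\{N_St-\gamma h_k,\,0\}\quad(k\in[K]),\qquad t=\frac{1+\gamma\sum_{j=1}^{K^\sharp}h_{(j)}}{N_T+K^\sharp N_S}.\tag{4}$$
*Under the hypotheses of Proposition 1, the estimator with these weights has the following properties.*

*(I) For every $K$, w.h.p.*
$$\|\hat W^{(0)}-W_\star^{(0)}\|_{\rm F}^2\lesssim \frac{rd_1d_3}{N_T}.$$

*(II) For $K=1$, the weights are $p_1^*=\max\{(N_S-N_T\gamma h_1)/N,\,0\}$ and $p_0^*=1-p_1^*$, and w.h.p.*
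$$\|\hat W^{(0)}-W_\star^{(0)}\|_{\rm F}^2\lesssim\frac{rd_1d_3}N+\min\Big\{c_\epsilon h_1\sqrt{\frac{d_1}{N_T}},\ \frac{rd_1d_3}{N_T}\Big\}.$$

These statements contain Proposition 1 and Theorem 2 of the note. Working with one task at a time has two effects.

- **Fewer steps.** The note proves a cone condition and a joint curvature bound with three remainder terms. It then estimates two tolerance parameters in nested tuning regimes. Steps 2 and 3 below replace this analysis.
- **Fewer hypotheses.** The note requires $K\bar h_{\mathbf w}\sqrt{d_1/N_T}=o(1)$ and a constant lower bound on the nonzero $w_k$. Neither is needed here. This matters for Theorem 2, since the weights (4) can be positive and arbitrarily small.

## 2. Proofs of Proposition 1 and Theorem 2

### 2.1. Proof of Proposition 1

Normalize the data by setting
$$A_k:=\mathfrak X^{(k)}/\sqrt{N_k},\qquad e_k:=\epsilon^{(k)}/\sqrt{N_k},\qquad G_k:=A_k^*e_k .$$
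Write $s:=rd_3$, $\tau:=\sqrt{d_1/N_T}$ and $v(q):=\sum_kq_k^2/N_k$, so that $v(p)=\kappa_{\mathbf w}/N$. Define
$$\rho:=\sqrt{sd_1v(p)}+\sqrt{\tau\bar h_{\mathbf w}},\qquad \mu:=c_0\rho/\sqrt s,\qquad\lambda:=c_0\tau .$$
By (2), the penalty coefficients in (1a) are $\lambda_0\sqrt{\kappa_{\mathbf w}}=\mu$ and $\lambda_1w_k=\lambda p_k$. Denote the errors by
$$\Delta:=\hat W^{(0)}-W_\star^{(0)},\qquad D_0:=0,\qquad D_k:=\hat W^{(k)}-\hat W^{(0)}-\Theta_k\quad(k\in[K]).$$
Since $\rho^2\lesssim\mathcal Q(p)$, it suffices to show that $x:=\|\Delta\|_{\rm F}\lesssim\rho$.

We use one concentration lemma, proved in Section 3.

**Lemma 1.** *There is a constant $C=C(c_x,\sigma,L)$ such that, if $N_T\ge Cd_1$, each of the following holds with probability at least $1-2\eta^{10}$.*

*(a) For a fixed probability vector $q$, we have $\|\sum_kq_kG_k\|_{\rm tsp}\le C\sqrt{d_1v(q)}$.*

*(b) For a fixed $k$ and all tensors $U$,*
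$$\|U\|_{\rm F}\le C\big(\|A_kU\|_2+\tau\|U\|_\star\big),\qquad \|A_kU\|_2\le C\big(\|U\|_{\rm F}+\tau\|U\|_\star\big).\tag{5}$$

Call task $k$ *good* if (5) holds and $\|G_k\|_{\rm tsp}\le\min\{\lambda/2,\lambda_T\}$. For large $c_0,c_1$, Lemma 1 with $q$ a coordinate vector shows that each task is good with probability at least $1-4\eta^{10}$. With $q=p$, it gives $\|\sum_kp_kG_k\|_{\rm tsp}\le\mu/4$ w.h.p.

For now let $K\le e^{Ld_1}$, so that w.h.p. all tasks are good. The note's gradient lemma, as stated, also needs $\log K\lesssim d_1$. Section 2.3 removes this restriction.

**Step 1: The basic inequality.** This step is standard for norm penalties (see Negahban et al., 2012). The inequality of Mirsky (1960) says that the singular values of two matrices of the same size satisfy $\sum_j|\sigma_j(P)-\sigma_j(Q)|\le\|P-Q\|_*$. Since $\bar W_\star^{(0)}$ has rank at most $s$, it gives
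$$\|W_\star^{(0)}+\Delta\|_\star-\|W_\star^{(0)}\|_\star\ \ge\ \sum_{j>s}\sigma_j(\bar\Delta)-\sum_{j\le s}\sigma_j(\bar\Delta)\ \ge\ \|\Delta\|_\star-2\sqrt s\,x .$$
By the triangle inequality, $\|\Theta_k+D_k\|_\star-\|\Theta_k\|_\star\ge\|D_k\|_\star-2h_k$.

The true parameters are feasible because $\|G_0\|_{\rm tsp}\le\lambda_T$. Comparing their objective value with that of the estimator yields
$$\frac12\sum_{k=0}^Kp_k\|A_k(\Delta+D_k)\|_2^2\le\Big\langle\sum_{k=0}^Kp_kG_k,\Delta\Big\rangle+\mu\big(2\sqrt s\,x-\|\Delta\|_\star\big)+\sum_{k=1}^Kp_k\Big[\langle G_k,D_k\rangle+2\lambda h_k-\lambda\|D_k\|_\star\Big].\tag{6}$$
The inner products are at most $\frac\mu2\|\Delta\|_\star$ and $\frac\lambda2\|D_k\|_\star$, respectively. Also $\mu\sqrt s=c_0\rho$ and $\lambda\bar h_{\mathbf w}\le c_0\rho^2$. Hence
$$\sum_{k=0}^Kp_k\Big(\|A_k(\Delta+D_k)\|_2^2+\lambda\|D_k\|_\star\Big)+\mu\|\Delta\|_\star\ \le\ E:=4c_0\rho(x+\rho).\tag{7}$$

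**Step 2: Select one task.** There are a task $k$ and a tensor $D$ with
$$\|A_k(\Delta+D)\|_2^2+\max\{\lambda,\mu\}\,\|D\|_\star\le E.\tag{8}$$
If $\lambda\ge\mu$, take the $k$ with the smallest parenthesis in the average (7), and $D=D_k$. If $\mu>\lambda$, take $k=0$ and $D=-\Delta$.

**Step 3: Compare it with the target.** As in the note, the constraint serves to control a cross term. It reads $\|G_0-A_0^*A_0\Delta\|_{\rm tsp}\le\lambda_T$, so $\|A_0^*A_0\Delta\|_{\rm tsp}\le2\lambda_T$. With $U:=\Delta+D$, this and (8) give
$$\|A_0\Delta\|_2^2=\|A_0U\|_2^2-2\langle A_0^*A_0\Delta,D\rangle-\|A_0D\|_2^2\le\|A_0U\|_2^2+\frac{4c_1}{c_0}E.\tag{9}$$
Put $\zeta:=\sqrt E+\tau E/\mu$. By (7) and (8), $\tau\|\Delta\|_\star\le\zeta$ and $\tau\|U\|_\star\le2\zeta$. Therefore
$$x\overset{(5)}\lesssim\|A_0\Delta\|_2+\zeta\overset{(9)}\lesssim\|A_0U\|_2+\zeta\overset{(5)}\lesssim\|U\|_{\rm F}+\zeta\overset{(5)}\lesssim\|A_kU\|_2+\zeta\overset{(8)}\lesssim\zeta .$$
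Substituting the values of $E$ and $\mu$, we obtain a constant $C'$, independent of $c_*$, with
$$x\le C'\sqrt{\rho(x+\rho)}+C'\tau\sqrt s\,(x+\rho).$$
Since $\tau^2s=rd_1d_3/N_T\le c_*$, a small $c_*$ ensures $C'\tau\sqrt s\le1/2$. Add $\rho$ to both sides and use $\rho\le\sqrt{\rho(x+\rho)}$. This gives $x+\rho\le2(C'+1)\sqrt{\rho(x+\rho)}$, so $x\le4(C'+1)^2\rho$. ∎

### 2.2. Proof of Theorem 2

The minimizer has the threshold form familiar from projection onto a simplex (Duchi et al., 2008), and it can be verified coordinate by coordinate. Let $b_0:=0$ and $b_k:=\gamma h_k/N_S$ for $k\in[K]$. The function $t\mapsto\sum_{k=0}^KN_k(t-b_k)_+$ increases continuously and strictly from $0$ to $\infty$ on $[0,\infty)$. Let $t>0$ be the point where it equals $1$. On the simplex,
$$\frac{\mathcal Q(q)}{rd_1d_3}-2t=\sum_{k=0}^K\Big[\frac{q_k^2}{N_k}-2(t-b_k)q_k\Big].$$
The $k$-th summand has the unique minimizer $p_k^*=N_k(t-b_k)_+$ over $q_k\ge0$. These numbers sum to $1$, so $p^*$ is the unique minimizer of $\mathcal Q$.

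The sources with positive weight are those with $b_k<t$, that is, the $K^\sharp$ sources with the smallest $h_k$. The equation for $t$ thus reads $(N_T+K^\sharp N_S)t-\gamma\sum_{j\le K^\sharp}h_{(j)}=1$. This proves (4).

For (I), apply Proposition 1 and note that $\mathcal Q(p^*)\le\mathcal Q(1,0,\dots,0)=rd_1d_3/N_T$.

For (II), the convex quadratic $u\mapsto\mathcal Q(1-u,u)$ has its vertex at $(N_S-N_T\gamma h_1)/N<1$, which gives $p_1^*$. The error bound follows from Proposition 1, part (I), and
$$\mathcal Q(p^*)\le\mathcal Q\Big(\frac{N_T}N,\frac{N_S}N\Big)\le\frac{rd_1d_3}N+c_\epsilon h_1\tau .\qquad∎$$

### 2.3. Extension to Arbitrarily Many Sources

This subsection is needed only if $K>e^{Ld_1}$, when some sources may not be good. By Markov's inequality, it still holds w.h.p. that the target is good and that the good tasks have total weight at least $1/2$. We absorb the noise of the other sources into the comparison point. This uses the bounded influence of norm-penalized tasks, an idea found in Duan & Wang (2023).

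Set $T_0:=0$, and for $k\ge1$ let $T_k$ minimize $\frac12\|e_k-A_kT\|_2^2+\lambda\|T\|_\star$. Define
$$\tilde G_k:=A_k^*(e_k-A_kT_k),\qquad R_k:=\tilde G_k-G_k .$$
For $k\ge1$, optimality makes $\tilde G_k$ a subgradient of $\lambda\|\cdot\|_\star$ at $T_k$, so $\|\tilde G_k\|_{\rm tsp}\le\lambda$. If $\|G_k\|_{\rm tsp}\le\lambda/2$, then $T_k=R_k=0$. Otherwise $\|R_k\|_{\rm tsp}\le3\|G_k\|_{\rm tsp}$.

Let $n:=d_1d_2d_3\le\eta^{-2}$. Each entry of $G_k$ averages $N_k$ independent centered variables with bounded fourth moments, so $\mathbb E\|G_k\|_{\rm F}^4\lesssim n^2/N_k^2$. By Cauchy–Schwarz,
$$\mathbb E\|R_k\|_{\rm F}^2\le9n\,\mathbb E\big[\|G_k\|_{\rm F}^2\mathbf 1_{\{k\text{ not good}\}}\big]\lesssim n^2\eta^5/N_k\le\eta/N_k .$$
The fit $A_kT_k$ is unique by strict convexity, and hence is an odd function of $e_k$. The $R_k$ are therefore centered as well as independent, and $\mathbb E\|\sum_kp_kR_k\|_{\rm F}^2\lesssim\eta\,v(p)$. By Markov's inequality, w.h.p.
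$$\Big\|\sum_kp_k\tilde G_k\Big\|_{\rm tsp}\le\mu/4+\sqrt{v(p)}\le\mu/2 .$$

Now repeat Step 1 with the feasible comparison point $(W_\star^{(k)}+T_k)_{k=0}^K$. In (6), the left side has $D_k-T_k$ in place of $D_k$, and the first inner product has $\tilde G_k$ in place of $G_k$. The $k$-th bracket becomes
$$\langle\tilde G_k,D_k-T_k\rangle+2\lambda h_k+\lambda\|T_k\|_\star-\lambda\|D_k\|_\star .$$
For good tasks nothing has changed. For the others, the subgradient inequality bounds this bracket by $2\lambda h_k$, and we discard their nonnegative terms on the left. Thus (7) holds with its sum restricted to good tasks. Step 2 then supplies a good task satisfying (8) with $2E$ in place of $E$, and Step 3 changes only in its constants. ∎

## 3. Proof of Lemma 1

Both parts follow from the usual net argument for low-rank matrices (Candès & Plan, 2011), adapted to the block structure. We use two textbook facts (see Vershynin, 2018).

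- **Volume bound.** The unit ball of an $m$-dimensional normed space has a $1/4$-net, in its own norm, of size at most $9^m$.
- **Bernstein's inequality.** If the $Z_i$ are independent and centered with sub-exponential norms at most $b$, then, for an absolute constant $c>0$,
$$\mathbb P\Big(\Big|\sum_ia_iZ_i\Big|>u\Big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{b^2\|a\|_2^2},\frac u{b\|a\|_\infty}\Big\}\Big).$$
This applies to centered products of two sub-Gaussian variables, with $b$ of the order of the product of their sub-Gaussian norms.

**A net.** Let $S_\ell:=\{U:\operatorname{rank}\bar U\le\ell,\ \|U\|_{\rm F}\le1\}$. By the blockwise SVD, $U\in S_\ell$ exactly when $\bar U=PQ^\top$, where $P$ and $Q$ have $\ell$ columns, $\|P\|_{\rm op}\le1$, $\|Q\|_{\rm F}\le1$, and the $j$-th columns of both are supported in a common block $i_j$.

For each of the $d_3^\ell$ patterns $(i_j)$, the factors range over unit balls of dimension at most $\ell d_1$. Take $1/4$-nets of these balls, and let $\mathcal N_\ell\subset S_\ell$ collect the resulting products. For every linear functional $f$,
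$$\sup_{S_\ell}|f|\le2\max_{\mathcal N_\ell}|f|,\qquad\text{and}\qquad\log|\mathcal N_\ell|\le(L+5)\ell d_1.\tag{10}$$
To see the first bound, let $P',Q'$ be the net points nearest to $P,Q$. In the identity $PQ^\top=P'Q'^\top+(P-P')Q^\top+P'(Q-Q')^\top$, the last two terms represent elements of $\frac14S_\ell$.

**Part (a).** For $U\in\mathcal N_1$,
$$\Big\langle\sum_kq_kG_k,U\Big\rangle=\sum_{k,i}\frac{q_k}{N_k}\,\epsilon_i^{(k)}\langle X_i^{(k)},U\rangle .$$
The coefficients satisfy $\|a\|_2^2=v(q)$ and $\|a\|_\infty^2\le v(q)/N_T\le v(q)/d_1$. For $M\ge1$, the sum therefore exceeds $M\sqrt{d_1v(q)}$ in absolute value with probability at most $2e^{-c'Md_1}$, where $c'=c'(c_x,\sigma)>0$. Take $M$ a large constant and a union bound over $\mathcal N_1$. Since $\|G\|_{\rm tsp}=\sup_{U\in S_1}|\langle G,U\rangle|$, part (a) follows from (10).

**Part (b).** Define the bilinear form $B(U,V):=\langle A_kU,A_kV\rangle-\mathbb E\langle A_kU,A_kV\rangle$. For fixed $U,V\in S_\ell$, Bernstein's inequality gives $|B(U,V)|\le1/(16c_x)$ except with probability $2e^{-c''N_T}$, where $c''=c''(c_x)>0$. Choose
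$$\ell:=\Big\lfloor\frac{c''N_T}{4(L+5)d_1}\Big\rfloor .$$
When $N_T/d_1$ exceeds a large constant, $\ell\ge1$ and $\ell\asymp\tau^{-2}$. Take a union bound over $\mathcal N_\ell\times\mathcal N_\ell$ and apply (10) in each argument. Except with probability $2e^{-c''N_T/2}\le2\eta^{10}$, this gives $|B|\le1/(4c_x)$ on $S_\ell\times S_\ell$.

For an arbitrary $U$, sort the terms of its blockwise SVD by decreasing singular value and group them $\ell$ at a time, so that $U=\sum_jU_j$. Then $\|U_{j+1}\|_{\rm F}\le\|U_j\|_\star/\sqrt\ell$, and hence $\sum_j\|U_j\|_{\rm F}\le\|U\|_{\rm F}+\|U\|_\star/\sqrt\ell$. By bilinearity,
$$\Big|\|A_kU\|_2^2-\mathbb E\|A_kU\|_2^2\Big|\le\frac1{4c_x}\Big(\sum_j\|U_j\|_{\rm F}\Big)^2\le\frac1{2c_x}\Big(\|U\|_{\rm F}^2+\frac{\|U\|_\star^2}\ell\Big).$$
Since $c_x^{-1}\|U\|_{\rm F}^2\le\mathbb E\|A_kU\|_2^2\le c_x\|U\|_{\rm F}^2$, both inequalities in (5) follow. ∎

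## References

*A Preliminary Extension of LoRT for "No Negative Transfer."* Supplementary note to the LoRT submission to ICML.

Candès, E. J. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359, 2011.

Duan, Y. and Wang, K. Adaptive and robust multi-task learning. *The Annals of Statistics*, 51(5):2015–2039, 2023.

Duchi, J., Shalev-Shwartz, S., Singer, Y., and Chandra, T. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *ICML*, pp. 272–279, 2008.

He, Z., Sun, Y., Liu, J., and Li, R. AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. *arXiv:2403.13565*, 2024.

He, Z., Sun, Y., Liu, J., and Li, R. High-dimensional parameter transfer with fused-regularizer. *Journal of Machine Learning Research*, 27(99):1–54, 2026.

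Li, S., Zhang, L., Cai, T. T., and Li, H. Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*, 119:1274–1285, 2024.

Mirsky, L. Symmetric gauge functions and unitarily invariant norms. *The Quarterly Journal of Mathematics*, 11(1):50–59, 1960.

Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27(4):538–557, 2012.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, A., Qiu, Y., Jin, Z., Zhou, G., and Zhao, Q. Low-rank tensor transitions (LoRT) for transferable tensor regression. In *ICML*, PMLR 267, pp. 64152–64201, 2025.
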